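# Nonlinear Panels with Fixed Effects and Unmodelled Feedback: Root-N Inference from Logarithmically Many Periods in Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonlinear panel with item fixed effects and treatments that respond to past outcomes, the common parameter can be unidentified for every fixed number $T$ of periods. We give conditions under which this obstruction is exponentially small in $T$. We consider $n$ independent items, parameters of fixed dimension in a compact set, a light-tailed loss that is analytic in the parameters, and sequential exogeneity. Each period must be informative about the item's own effect, and treatments must have unpredictable variation on average. We use no model of the feedback and no sparsity of the effects. We construct moment functions with bias of order $e^{-cT}$, and from them a centered, asymptotically normal, $\sqrt{nT}$-consistent estimator whenever $T\ge C\log n$, without stationarity or mixing. If $\log n=o(T)$ and information is stable over time, the estimator is equivalent to an oracle orthogonal estimator. For logit and probit with bounded regressors, bounded true effects and unpredictable treatment variation, the worst-case width of the identified set is $e^{-\Theta(T)}$. The order $\log n$ therefore cannot be improved.

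## 1 Introduction

A firm that revises prices in light of recent sales generates a panel in which the treatment is only sequentially exogenous. Its products also differ in ways that the analyst does not observe. Chernozhukov, Goldman, Semenova and Taddy (2018), henceforth CGST, obtain oracle inference on elasticities in this setting from orthogonal moments. They take demand to be partially linear and, following Kock and Tang (2019), assume that the unexplained item effects are weakly sparse. Their Remark 4.1 warns that the oracle properties are lost if unrestricted effects are partialled out. Each such effect is estimated with error $T^{-1/2}$, so an orthogonal moment retains a bias of order $1/T$, as in Nickell (1981). With many more products than periods, this bias exceeds the standard error.

Additive and multiplicative effects can be differenced away exactly (Anderson and Hsiao, 1981; Arellano and Bond, 1991; Wooldridge, 1997). For purchase probabilities, or for item-specific elasticities, exact solutions generally do not exist. Chamberlain (2022) shows that identification can fail when the effect is multidimensional. Bonhomme, Dano and Graham (2023) show that it can fail for every $T$ in binary choice, even with logistic errors. Bonhomme, Dano and Graham (2025) characterize the exactly valid moments when there are any. Arellano and Carrasco (2003) and Honoré and Lewbel (2002) restore identification through further restrictions. The survey of Bonhomme (2025) reports numerical identified sets that shrink quickly with $T$.

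This paper shows that, in a general class of analytic models, a panel of length proportional to $\log n$ is enough. There are four results.

1. We construct a moment function, free of the item effect, whose bias is exponentially small in $T$. It needs only a pilot estimate that lies within a fixed distance of the effect.
2. The resulting estimator is root-$N$ consistent, with $N=nT$, and supports standard inference when $T\ge C\log n$. It has the oracle influence function when $\log n=o(T)$ and information is stable over time.
3. The same construction gives item-level elasticities that can be passed to a least squares or Lasso second stage.
4. In logit and probit, the worst-case identified set has width $e^{-\Theta(T)}$. Hence no method is uniformly root-$N$ consistent when $T\le c\log n$.

The idea is to treat the accumulated score as a function of the unknown effect. In each period we add the score for the effect, multiplied by a predictable function. At the true effect the sum remains a martingale, whatever the feedback. The multiplier is chosen so that the sum converges geometrically to a constant function. That constant can be computed without knowing the effect.

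The closest earlier results are of three kinds. Large-$T$ corrections (Hahn and Newey, 2004; Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015) assume independent or stationary mixing data. They remove finitely many bias terms, so $T$ must grow as a power of $n$. Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) obtain corrections of high order from the likelihood of the outcomes given the whole covariate path. That likelihood is unavailable when feedback is unmodelled. Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtain bounds on average effects that can shrink exponentially, also for predetermined regressors. Their argument uses discrete regressors and the periods in which a given value occurs. Here no price need ever recur.

The method borrows three ideas. Higher-order bias removal is developed by Robins et al. (2008) and Mackey, Syrgkanis and Zadik (2018). Deshpande et al. (2018) use predictable weights to shrink a linear bias term geometrically, and our recursion is a nonlinear counterpart of theirs. The norm in which it contracts is that of the Drury–Arveson space (Arveson, 1998).

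All parameters inside the nonlinear model have fixed dimension, so we do not treat time effects or a machine-learned control function. The constants are not optimized. Section 2 gives examples and the algorithm, Section 3 states the results, and Section 4 verifies the assumptions for index models.

## 2 Motivating Examples and the Essentials of the Construction

### 2.1 Motivating Examples

**Example 1 (Purchase Probabilities with Item Effects).** Let $Y_{it}\in\{0,1\}$ and

$$\mathrm P(Y_{it}=1\mid X_{it},\text{past},\alpha_i)=\Lambda(X_{it}'\theta_0+\alpha_i),\tag{2.1}$$

where $\Lambda$ is the logistic or normal distribution function. The vector $X_{it}$ may contain log price and its interactions with item characteristics. The pricing rule may depend on $\alpha_i$ and on the item's entire history. It may differ across items and change over time.

**Example 2 (Count Demand with Item-Specific Elasticities).** Let $Y_{it}$ be units sold, let $P_{it}$ be log price, and let

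$$\mathbb E[Y_{it}\mid X_{it},P_{it},\text{past},\alpha_i]=\exp(X_{it}'\theta_0+\alpha_{i1}+\alpha_{i2}P_{it}).$$

Besides $\theta_0$, the targets are the average of the elasticities $\alpha_{i2}$ and their projection on item descriptions.

### 2.2 The Econometric Model

We observe random vectors $W_{it}$ for $i\le n$ and $t\le T$. Item $i$ has a filtration $(\mathcal F_{it})$ to which its data are adapted, and these filtrations are independent across items. An item may be a group of competing products of fixed size. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{i,t-1}$.

The parameter of item $i$ is $\beta_i=(\theta_0,\alpha_i)$. It lies in a known compact convex set $\mathcal B=\Theta\times\mathcal A\subset\mathbb R^p\times\mathbb R^k$. The effects $\alpha_i$ are treated as constants. A known loss $\ell_{it}(\beta)=\ell(W_{it};\beta)$, such as a negative log-likelihood or quasi-likelihood, satisfies the sequential exogeneity condition

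$$\mathbb E_{t-1}\nabla\ell_{it}(\beta_i)=0.\tag{2.2}$$

### 2.3 The Recipe

For a power series $f$ in $u\in\mathbb C^k$, let $\Pi_qf$ be its Taylor polynomial of degree $q$ at zero. For a polynomial $f$, put

$$D_jf(u)=\int_0^1\partial_jf(\tau u)\,d\tau,\qquad\text{so that}\qquad f(u)-f(0)=\sum_{j=1}^ku_jD_jf(u).$$

This is the classical solution of Gleason's problem (Rudin, 1980, Section 6.6).

**Definition 2.1 (Forward Cancellation).** Choose integers $1\le L\le T/3$ and $q\ge1$, and a gain $\eta>0$. Let $\mathcal T=\{L+1,\dots,T-L\}$.

1. Compute a pilot $(\tilde\theta,\tilde\alpha_1,\dots,\tilde\alpha_n)$ by minimizing $\sum_i\sum_{t\le L}\ell_{it}(\theta,\alpha_i)$ over $\Theta\times\mathcal A^n$.
2. Take a function $\psi_{it}(\beta)=\psi(W_{it};\beta)$, called the input. For each $i$ and $\theta$, set $M_L=0$. For $t=L+1,\dots,T$, define polynomials in $u$ by
$$M_t=M_{t-1}+\Pi_qI_t,\tag{2.3}$$
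where
$$I_t(u)=1\{t\in\mathcal T\}\,\psi_{it}(\theta,\tilde\alpha_i+u)-\eta\sum_{j=1}^kD_jM_{t-1}(u)\,\partial_{\alpha_j}\ell_{it}(\theta,\tilde\alpha_i+u).$$
The output is $\Psi_i(\theta)=M_T(0)$. Vector inputs are processed by coordinate.
3. With input $\nabla_\theta\ell$, let $\hat\theta$ be the real root of $\sum_i\Psi_i(\theta)=0$ nearest to $\tilde\theta$, in a small fixed neighborhood of $\Theta$. If there is none, set $\hat\theta=\tilde\theta$.

The last $L$ periods add no input and serve only to flatten $M_t$. Given the Taylor coefficients, Step 2 takes $O(Tq^{2k})$ operations per item.

To see what the recursion does, take $\ell=(Y-\alpha)^2/2$, $\tilde\alpha=0$ and $\eta=1$. One step turns $\alpha^m$ into $Y_t\alpha^{m-1}$. After $m$ steps, $\alpha^m$ has been replaced by a product of later outcomes. In particular, the input $X_t(\alpha-Y_t)$ becomes $X_t(Y_{t+1}-Y_t)$, the Anderson–Hsiao moment. In a nonlinear model the cancellation does not terminate, but with a small gain it converges geometrically.

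## 3 Theoretical Results

### 3.1 High-Level Assumptions

Let $\mathcal B^\rho$ be the open $\rho$-neighborhood of $\mathcal B$ in $\mathbb C^{p+k}$. Define

$$H_{it}=\mathbb E_{t-1}\nabla^2\ell_{it}(\beta_i),\qquad Q_{it}=H_{it}^{\theta\theta}-H_{it}^{\theta\alpha}(H_{it}^{\alpha\alpha})^{-1}H_{it}^{\alpha\theta}.$$

The positive constants $\rho,b,\lambda$ below do not depend on $i,t,n,T$.

**Assumption 3.1 (Analytic Loss).** *The function $\ell(w;\cdot)$ is holomorphic on $\mathcal B^\rho$ and real at real arguments. The envelope $B_{it}=\sup_{\mathcal B^\rho}|\ell_{it}|$ satisfies $\mathbb E_{t-1}e^{B_{it}/b}\le2$.*

Inputs are required to be holomorphic on $\mathcal B^{\rho/2}$ and real at real arguments, with $\mathbb E_{t-1}\sup_{\mathcal B^{\rho/2}}|\psi_{it}|^4$ bounded by a constant. By Cauchy's estimates, $\nabla_\theta\ell$ qualifies.

**Assumption 3.2 (Sequential Exogeneity).** *Equation (2.2) holds, $H_{it}\succeq0$, and for all $\beta\in\mathcal B$,*

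$$\mathbb E_{t-1}[\ell_{it}(\beta)-\ell_{it}(\beta_i)]\ge\lambda(\beta-\beta_i)'H_{it}(\beta-\beta_i).$$

**Assumption 3.3 (Information).** *(a) $H_{it}^{\alpha\alpha}\succeq\lambda I$ almost surely. (b) $n^{-1}\sum_i\mathbb EQ_{it}\succeq\lambda I$ for every $t$.*

In Example 1 with bounded regressors, part (a) holds for every pricing rule. Part (b) then asks that the residuals $X_{it}-\mathbb E_{t-1}X_{it}$ have a nonsingular average covariance, as in Assumption 3.4 of CGST. Part (a) does exclude items that leave the panel.

The next two assumptions are used only where stated.

**Assumption 3.4 (Noise).** $\operatorname{Var}_{t-1}(\nabla\ell_{it}(\beta_i))\succeq\lambda H_{it}$.

**Assumption 3.5 (Stable Information).** *There are uniformly bounded nonrandom matrices $\bar H_i\succeq\lambda I$ and a fixed sequence $\kappa(m)\to0$ such that, for every $i$ and every window of $m$ consecutive periods,*

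$$\mathbb E\Big|m^{-1}\sum_{t\in\text{window}}H_{it}-\bar H_i\Big|\le\kappa(m).$$

### 3.2 Removing the Item Effect

Let $\mathcal G$ be the information in the first $L$ periods of all items. Write $\bar{\mathbb E}=\mathbb E[\cdot\mid\mathcal G]$ and $\|Z\|_4=(\bar{\mathbb E}|Z|^4)^{1/4}$. Set

$$\varepsilon=\eta^{-1}e^{-\eta\lambda L/2}+T2^{-q}.$$

**Theorem 3.1 (Exponentially Accurate Moments).** *Let Assumptions 3.1, 3.2 and 3.3(a) hold, and let $\psi$ be an input. There are constants $\delta_0,\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, and let $\tilde\alpha_i$ be any $\mathcal G$-measurable pilot. On the event $|\tilde\alpha_i-\alpha_i|\le\delta_0$, for every $\theta\in\mathbb C^p$ with $|\theta-\theta_0|\le\delta_0$,*

$$\Psi_i(\theta)=\sum_{t\in\mathcal T}\psi_{it}(\theta,\alpha_i)-\sum_{t>L}\Gamma_{it}(\theta)\nabla_\alpha\ell_{it}(\theta,\alpha_i)+R_i(\theta).\tag{3.1}$$

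*Here $\Gamma_{it}(\theta)$ is $\mathcal G\vee\mathcal F_{i,t-1}$-measurable, $\|\Gamma_{it}(\theta)\|_4\le C$, and $\|R_i(\theta)\|_4\le C\varepsilon$. In particular, for $\psi=\nabla_\theta\ell$,*

$$|\bar{\mathbb E}\Psi_i(\theta_0)|\le C\varepsilon.$$

With $\eta$ fixed, $L=\lfloor T/3\rfloor$ and $q=T$, the bias is $O(e^{-cT})$. An orthogonal moment has bias proportional to the squared pilot error. The bound here does not involve the pilot error, once that error is below a constant.

### 3.3 Inference on the Common Parameter

Limits are taken as $n\to\infty$, along any sequence of models that satisfy the assumptions with the same constants.

**Condition 3.1 (Tuning).** *For a sufficiently small constant $\eta_0$ and a sufficiently large constant $C_0$,*

$$\eta\le\eta_0,\qquad\eta L\ge C_0\log N,\qquad q\ge C_0\log N.$$

The condition can be met whenever $T\ge C\log n$ for a large enough $C$. If $\log n=o(T)$, a choice that involves no unknown constant is $\eta=(\log N/T)^{1/3}$, $L=\lceil\eta T\rceil$ and $q=\lceil\eta L\rceil$.

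**Theorem 3.2 (Root-$N$ Inference).** *Let Assumptions 3.1–3.3 and Condition 3.1 hold.*

*(a) $\hat\theta-\theta_0=O_P(N^{-1/2})$.*

*(b) Let Assumption 3.4 also hold. Put*

$$\hat J=\frac1N\sum_i\partial_\theta\Psi_i(\hat\theta),\qquad\hat\Omega=\frac1N\sum_i\Psi_i(\hat\theta)\Psi_i(\hat\theta)',\qquad\hat V=\hat J^{-1}\hat\Omega(\hat J^{-1})'.$$

*Then $\hat V^{-1/2}\sqrt N(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_p)$.*

*(c) Let Assumption 3.5 also hold, and let $\eta\to0$ and $L/T\to0$. Put $\bar\Gamma_i=\bar H_i^{\theta\alpha}(\bar H_i^{\alpha\alpha})^{-1}$ and*

$$\varphi_{it}=\nabla_\theta\ell_{it}(\beta_i)-\bar\Gamma_i\nabla_\alpha\ell_{it}(\beta_i),\qquad J_*=\frac1n\sum_i(\bar H_i^{\theta\theta}-\bar\Gamma_i\bar H_i^{\alpha\theta}).$$

*Then*

$$\sqrt N(\hat\theta-\theta_0)=-J_*^{-1}N^{-1/2}\sum_{i,t}\varphi_{it}+o_P(1).$$

The expansion in (c) is that of an oracle who uses the orthogonal score with every $\alpha_i$ and $\bar\Gamma_i$ known. For a correctly specified likelihood its asymptotic variance is $J_*^{-1}$, the inverse information with the effects profiled out.

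### 3.4 Heterogeneous Effects

Let $\psi$ now be any scalar input. Define

$$m_i=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\psi_{it}(\beta_i),\qquad\hat m_i=|\mathcal T|^{-1}\Psi_i(\hat\theta).$$

In Example 2, the input $\psi=\alpha_2$ makes $m_i$ the elasticity of item $i$. In Example 1, the input $\psi=\theta_1\Lambda'(X'\theta+\alpha)$ makes it the item's average marginal effect over $\mathcal T$.

**Theorem 3.3 (Second Stage Noise).** *Let Assumptions 3.1–3.3 and Condition 3.1 hold, and let $d=d(n)\ge1$.*

*(a) For any nonrandom orthogonal projection $\mathsf P$ of rank $d$ on $\mathbb R^n$,*

$$n^{-1}|\mathsf P(\hat m-m)|^2=O_P(d/N).$$

*(b) For any nonrandom array with $|x_{ij}|\le1$,*

$$\max_{j\le d}\Big|n^{-1}\sum_ix_{ij}(\hat m_i-m_i)\Big|=O_P\big(\sqrt{\log(2d)/N}\big).$$

By (a), regressing $\hat m_i$ on $d$ item descriptions reproduces the infeasible fit of the true $m_i$ up to an error $\sqrt{d/N}$. Part (b) bounds the score that governs the Lasso (Bickel, Ritov and Tsybakov, 2009). These are the oracle noise levels in the two regimes of CGST. With $x_{i1}=1$, part (b) gives a root-$N$ estimator of $n^{-1}\sum_im_i$.

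### 3.5 The Number of Periods That Is Necessary

Consider one item in Example 1, with $\alpha$ now random. A *structure* is a value $\theta$ and a joint law of $\alpha$ and $(X_t,Y_t)_{t\le T}$ that satisfies (2.1). Fix $A\ge1$. For a law $P$ of the observables, the identified set $\Theta_T(P)$ consists of all $\theta$ with $|\theta|\le A$ that belong to some structure generating $P$. These rival structures may have any distribution of effects on $\mathbb R$ and any feedback.

**Theorem 3.4 (Size of the Identified Set).**

*(a) Let $P$ be generated by a structure with $|\theta_0|,|\alpha|,|X_t|\le A$ and $\mathbb E\operatorname{Var}(X_t\mid\text{past},\alpha)\succeq\lambda_0I$ for all $t$, where $\lambda_0>0$. There are $c,C,T_0>0$, depending only on $A,\lambda_0,p,\Lambda$, such that for $T\ge T_0$,*

$$\sup_{\theta\in\Theta_T(P)}|\theta-\theta_0|\le Ce^{-cT}.$$

*(b) Let $p=1$ and $0<|\theta_0|<A$. There are three points in $[-1,1]$ and a constant $C$ with the following property. Let $P$ be the law in which $\alpha$ is uniform on these points and each $X_t\in\{0,1\}$ is a fresh fair coin. Then, for every $T$,*

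$$[\theta_0-e^{-CT},\ \theta_0+e^{-CT}]\subset\Theta_T(P).$$

*The rival structures can be taken to have the same law of $\alpha$, with $\mathrm P(X_t=1\mid\text{past},\alpha)\in[1/4,3/4]$.*

Part (b) is a quantitative form of the non-identification theorem of Bonhomme, Dano and Graham (2023), and it uses their linear independence condition.

All the structures in (b) satisfy Assumptions 3.1–3.4 with constants free of $T$, by Lemma 4.1 below. They generate the same data for every $n$. So every estimator errs by at least $e^{-CT}/2$, with probability at least $1/2$, under one of them. Uniform root-$N$ estimation is therefore impossible when $T\le c\log n$ for a small $c$.

## 4 Sufficient Conditions in Index Models

**Lemma 4.1 (Index Models).** *Suppose that $\mathbb E[Y_{it}\mid\mathcal F_{i,t-1},Z_{it}]=\Lambda(Z_{it}'\beta_i)$. Here $Z_{it}=(X_{it},U_{it})\in\mathbb R^p\times\mathbb R^k$ is uniformly bounded, $\Lambda$ is real analytic with $\Lambda'>0$, and $\mathbb E_{t-1}e^{|Y_{it}|/b_0}\le2$ for some $b_0$. Take*

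$$\ell_{it}(\beta)=\int_0^{Z_{it}'\beta}\Lambda(v)\,dv-Y_{it}Z_{it}'\beta.$$

*Then Assumptions 3.1 and 3.2 hold. Moreover, for a constant $c>0$:*

- *Assumption 3.3(a) holds if $\mathbb E_{t-1}U_{it}U_{it}'\succeq cI$.*
- *Assumption 3.3(b) holds if also $n^{-1}\sum_i\mathbb E\tilde X_{it}\tilde X_{it}'\succeq cI$ for all $t$, where $\tilde X_{it}$ is the residual from the linear projection of $X_{it}$ on $U_{it}$ given $\mathcal F_{i,t-1}$.*
- *Assumption 3.4 holds if $\operatorname{Var}(Y_{it}\mid\mathcal F_{i,t-1},Z_{it})\ge c$.*

In Example 1, $U_{it}=1$. In Example 2, $U_{it}=(1,P_{it})$, and Assumption 3.3(a) holds when $\operatorname{Var}_{t-1}(P_{it})$ is bounded away from zero.

**Remark 4.1 (Lagged Outcomes).** A lagged outcome has no variation given the past. It can be accommodated by letting one period of the model be a block of a fixed number of calendar periods, with the losses summed. Lemma 4.1 and its proof carry over with the second moment matrices summed over the block.

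## A Notation

The Euclidean and Frobenius norms are written $|\cdot|$. Constants $c,C$ depend only on the constants in the assumptions, on $\mathcal B$, and on the bound for the input. We drop the index $i$ when one item is considered, and write $s_t=\nabla_\alpha\ell_t$ and $u_i=\alpha_i-\tilde\alpha_i$.

Given $\mathcal G$, the pilots are constants and the items remain independent. For $t>L$, adding $\mathcal G$ to $\mathcal F_{i,t-1}$ does not change the conditional law of $W_{it}$, and $\mathbb E_{t-1}$ is understood to include $\mathcal G$.

For a radius $r>0$, fixed in Lemma C.2, and a power series $f=\sum_\nu f_\nu u^\nu$, define

$$\|f\|^2=\sum_\nu|f_\nu|^2r^{2|\nu|}\frac{\nu!}{|\nu|!},\qquad|f|_r=\sum_\nu|f_\nu|r^{|\nu|},\qquad f^\circ=f-f(0).$$

Here $|\nu|$ is the degree of the multi-index $\nu$. The inner product of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. For a random series, $\|f\|_4=(\bar{\mathbb E}\|f\|^4)^{1/4}$.

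## B Proofs

### Proof of Theorem 3.1

Let $\Gamma_t(\theta)$ be the row vector with entries $\eta D_jM_{t-1}(u_i)$. It is predictable. Lemmas C.1 and C.2 give $\|\Gamma_t(\theta)\|_4\le C\eta\|M_{t-1}^\circ\|_4\le C$.

The two sums in (3.1) together equal $\sum_{t>L}I_t(u_i)$. Since $M_T=\sum_{t>L}\Pi_qI_t$ and $M_T(0)=M_T(u_i)-M_T^\circ(u_i)$,

$$R_i(\theta)=-M_T^\circ(u_i)-\sum_{t>L}(I_t-\Pi_qI_t)(u_i).$$

By Lemma C.1(c), $|R_i|\le2\|M_T^\circ\|+2^{-q}\sum_t\|I_t\|$. Lemma C.2 now gives $\|R_i\|_4\le C\varepsilon$. When $\psi=\nabla_\theta\ell$ and $\theta=\theta_0$, each $I_t(u_i)$ is a martingale difference by (2.2). This proves the last claim. ∎

We record a consequence. All terms of (3.1) are holomorphic in $\theta$. On a ball of half the radius, the derivatives of a holomorphic function are bounded by a constant times the average of its modulus over the full ball. By Minkowski's inequality,

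$$\|\partial_\theta\Gamma_t(\theta_0)\|_4\le C,\qquad\|\partial_\theta R_i(\theta_0)\|_4\le C\varepsilon,\qquad\|K_i\|_4\le C,\tag{B.1}$$

where $K_i=T^{-1}\sup_{|\theta-\theta_0|\le\delta_0/2}(|\partial_\theta\Psi_i|+|\partial_\theta^2\Psi_i|)$. The last bound uses $|\Psi_i|\le\sum_t\|I_t\|$.

### Proof of Theorem 3.2

**Step 1: A good pilot.** Condition 3.1 gives $\varepsilon\le2/N$, $L\ge C_0\log N$ and $1/(\eta T)\to0$. There is an event in $\mathcal G$, with probability tending to one, on which

$$\max_i|u_i|\le\delta_0,\qquad|\tilde\theta-\theta_0|+\frac1n\sum_i|u_i|=o(1),\qquad\frac1N\sum_i\sum_{t\in\mathcal T}\bar{\mathbb E}Q_{it}\succeq\frac\lambda4I.\tag{B.2}$$

The first two statements come from Lemma C.4. The third concerns an average of $n$ independent bounded matrices whose mean is at least $\lambda I/3$. We argue conditionally on $\mathcal G$, on this event.

**Step 2: Rate.** Put $\bar\Psi=N^{-1}\sum_i\Psi_i$ and $J=\bar{\mathbb E}\partial_\theta\bar\Psi(\theta_0)$. The output is linear in the input, so Lemma C.3(c) applies to $a'\Psi_i$. For every unit vector $a$,

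$$a'Ja\ge\lambda/4-C\eta_0-o(1)\ge\lambda/5.$$

By (B.1) and Chebyshev's inequality, $\partial_\theta\bar\Psi(\theta_0)=J+o_P(1)$, and $n^{-1}\sum_iK_i^2\le C$ with probability tending to one. Hence, with such probability, the symmetric part of $\partial_\theta\bar\Psi$ is at least $\lambda I/8$ on a real ball of fixed radius about $\theta_0$.

Let $\zeta_i=T^{-1/2}\{\Psi_i(\theta_0)-R_i(\theta_0)\}$. These are independent normalized martingale sums whose increments have bounded fourth moments. Thus $\bar{\mathbb E}\zeta_i=0$, and $\|\zeta_i\|_4\le C$ by Burkholder's inequality. Therefore

$$\sqrt N\,\bar\Psi(\theta_0)=n^{-1/2}\sum_i\zeta_i+o_P(1)=O_P(1).$$

With probability tending to one, $(\theta-\theta_0)'\bar\Psi(\theta)>0$ on the boundary of the ball. Brouwer's theorem gives a root inside. By strong monotonicity it is the only root in the ball, and it lies within $8|\bar\Psi(\theta_0)|/\lambda$ of $\theta_0$. Since $\tilde\theta\to\theta_0$, this root is $\hat\theta$. This proves (a), and a Taylor expansion gives

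$$\sqrt N(\hat\theta-\theta_0)=-J^{-1}n^{-1/2}\sum_i\zeta_i+o_P(1).\tag{B.3}$$

**Step 3: Normality.** Any vector $v$ whose $\theta$-block is $a$ satisfies $v'H_{it}v\ge a'Q_{it}a$. Assumption 3.4 and (B.2) therefore give

$$\Omega:=n^{-1}\sum_i\bar{\mathbb E}\zeta_i\zeta_i'\succeq(\lambda^2/4)I.$$

Lyapunov's theorem applies to (B.3), uniformly over the event (B.2). The bound on $n^{-1}\sum_iK_i^2$ gives $\hat J=J+o_P(1)$. Also,

$$\frac1n\sum_i|T^{-1/2}\Psi_i(\hat\theta)-\zeta_i|^2\le CT|\hat\theta-\theta_0|^2+o_P(1)=o_P(1).$$

Chebyshev's inequality then gives $\hat\Omega=\Omega+o_P(1)$. This proves (b).

**Step 4: Oracle expansion.** Fix a unit vector $a$ and use the notation of Lemma C.3. Put

$$\Delta_t=G_t-a'\bar\Gamma_i,\qquad A_t=a'(H_t^{\theta\alpha}-\bar\Gamma_iH_t^{\alpha\alpha}).$$

Then $h_t=A_t-\Delta_{t-1}H_t^{\alpha\alpha}+(G_{t-1}-\Gamma_t)H_t^{\alpha\alpha}$. Expanding $|\Delta_t|^2$ and using Lemma C.3(a), we obtain for $t\in\mathcal T$

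$$\bar{\mathbb E}|\Delta_t|^2\le(1-2\eta\lambda)\bar{\mathbb E}|\Delta_{t-1}|^2+2\eta\bar{\mathbb E}A_t\Delta_{t-1}'+C\eta(\eta+|u_i|+2^{-q}).$$

Summing over $t$ gives

$$\frac1T\sum_{t\in\mathcal T}\bar{\mathbb E}|\Delta_{t-1}|^2\le C\Big(\frac1{\eta T}+\eta+|u_i|+2^{-q}\Big)+\frac1{\lambda T}\sum_{t\in\mathcal T}\bar{\mathbb E}A_t\Delta_{t-1}'.$$

To bound the last term, cut $\mathcal T$ into windows of length $m$. Replace $\Delta_{t-1}$ by its value at the start of its window, and discard the incomplete window. This costs at most $C(\eta m+m/T)$.

The window average of $A_t$ is a bounded linear function of the window average of $H_t-\bar H_i$. Its second moment is thus at most $C\kappa(m)$. By Cauchy–Schwarz, what remains, averaged over $i$, is bounded by a variable with expectation at most $C\kappa(m)^{1/2}$. Let $n\to\infty$ and then $m\to\infty$. For the vector input $\nabla_\theta\ell$ we conclude that

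$$N^{-1}\sum_i\sum_{t\in\mathcal T}\bar{\mathbb E}|\Gamma_{it}(\theta_0)-\bar\Gamma_i|^2=o_P(1).\tag{B.4}$$

The difference $n^{-1/2}\sum_i\zeta_i-N^{-1/2}\sum_i\sum_{t\in\mathcal T}\varphi_{it}$ has conditional mean zero. Its conditional variance is $o_P(1)+O(L/T)$ by (B.4). Extending the second sum to all $t$ changes it by $O_P(\sqrt{L/T})$. Finally, Lemma C.3(b), (B.4) and Assumption 3.5 give $J=J_*+o_P(1)$. Part (c) follows from (B.3). ∎

### Proof of Theorem 3.3

On the event (B.2), Theorem 3.1 gives $\hat m_i-m_i=e_i+r_i$, where

$$e_i=-|\mathcal T|^{-1}\sum_{t>L}\Gamma_{it}(\theta_0)s_{it}(\beta_i),\qquad|r_i|\le3K_i|\hat\theta-\theta_0|+|R_i(\theta_0)|.$$

The inequality holds whenever $|\hat\theta-\theta_0|\le\delta_0/2$. Thus $n^{-1}\sum_ir_i^2=O_P(1/N)$, which is within both claimed bounds.

Given $\mathcal G$, the $e_i$ are independent, with mean zero and variance at most $C/T$. Hence $\bar{\mathbb E}|\mathsf Pe|^2\le Cd/T$, which proves (a). Symmetrization and the maximal inequality for Rademacher sums give

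$$\bar{\mathbb E}\max_{j\le d}\Big|\sum_ix_{ij}e_i\Big|\le2\sqrt{2\log(2d)}\,\Big(\sum_i\bar{\mathbb E}e_i^2\Big)^{1/2}\le C\sqrt{n\log(2d)/T}.$$

This proves (b). ∎

### Proof of Theorem 3.4(a)

In this proof, subscripts $0$ and $1$ label the true structure and a rival one. Put both on one probability space by drawing the data from $P$ and then each effect from its conditional law given the data. Write $\beta_j=(\theta_j,\alpha_j)$ and $Z_t=(X_t,1)$.

**Step 1: The structures are close.** Fix a small $\gamma>0$. Azuma's inequality, applied under each structure, shows that outside an event of probability $Ce^{-c\gamma^2T}$,

$$\Big|T^{-1}\sum_tZ_t\{Y_t-\Lambda(Z_t'\beta_j)\}\Big|\le\gamma,\qquad j=0,1.$$

On the good event, the last coordinate shows that the average of $\Lambda(Z_t'\beta_1)$ is bounded away from $0$ and $1$. So $|\alpha_1|\le C$. Subtract the two vectors and multiply by $\beta_1-\beta_0$. Since $\Lambda'$ is bounded below on compact sets,

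$$T^{-1}\sum_t\{Z_t'(\beta_1-\beta_0)\}^2\le C\gamma.\tag{B.5}$$

Write $X_t'(\theta_1-\theta_0)=\mu_t+v_t$, where $\mu_t$ is the conditional mean given the past and $\alpha_0$. The sample variance of this sequence is bounded, and on the good event it is at most $C\gamma$ by (B.5). It is also at least

$$T^{-1}\sum_tv_t^2-\bar v^2+2\Big(T^{-1}\sum_t\mu_tv_t-\bar\mu\bar v\Big),$$

where bars denote time averages. This has expectation at least $\lambda_0|\theta_1-\theta_0|^2-CT^{-1/2}$.

Given $\delta>0$, we can therefore choose $\gamma$ so that, for large $T$,

$$|\theta_1-\theta_0|\le\delta,\qquad\mathrm P(|\alpha_1-\alpha_0|>\delta)\le Ce^{-cT}.$$

The second statement uses (B.5) again.

**Step 2: Both parameters nearly solve one equation.** Use the loss of Lemma 4.1 and the input $\nabla_\theta\ell$, with $L=\lfloor T/3\rfloor$ and $q=T$. Let $\tilde\alpha$ minimize $\sum_{t\le L}\ell_t(\theta_0,\alpha)$ over $[-A,A]$. Then $\Psi(\theta)$ is a function of the data alone.

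Take the constants of Theorem 3.1 for $\mathcal A=[-A-1,A+1]$. Take $2\delta\le\min(\delta_0,1)$ and let $E_j=\{|\tilde\alpha-\alpha_j|\le2\delta\}$. By Step 1 and Lemma C.4(a,b), $\mathrm P(E_j^c)\le Ce^{-c_1T}$, where $c_1$ depends on $\delta$ but not on $\eta$.

On $E_j$ we have $|\alpha_j|\le A+1$. Given such an $\alpha_j$, structure $j$ satisfies Assumptions 3.1, 3.2 and 3.3(a), whatever its feedback. Theorem 3.1 gives

$$|\mathbb E[\Psi(\theta_j);E_j]|\le C\varepsilon,\qquad j=0,1.$$

The data are bounded, so Lemma C.1 gives $\|M_t\|\le(1+C\eta)\|M_{t-1}\|+C$ on every path. Hence $|\Psi(\theta_1)|\le CTe^{C\eta T}$. Fix $\eta$ with $C\eta\le c_1/2$. We may then replace $E_1$ by $E_0$ at an exponentially small cost. The function $g(\theta)=\mathbb E[\Psi(\theta);E_0]$ thus satisfies $|g(\theta_0)|+|g(\theta_1)|\le Ce^{-cT}$.

**Step 3: The equation has a slope.** Here $Q_t\succeq c\operatorname{Var}_{t-1}(X_t)$. Lemma C.3(c) and (B.1) give

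$$(\theta_1-\theta_0)'\{g(\theta_1)-g(\theta_0)\}\ge T|\theta_1-\theta_0|^2\{c-C(\eta+\delta)-o(1)\},$$

where $c$ and $C$ do not depend on $\eta$ or $\delta$. Choose $\delta$ small, then $\eta$ small, then $T$ large. With Step 2, this gives $|\theta_1-\theta_0|\le Ce^{-cT}$. ∎

### Proof of Theorem 3.4(b)

Suppose $c_0+c_1\Lambda(a)+c_2\Lambda(a+\theta_0)=0$ on $[-1,1]$. By analyticity this holds on $\mathbb R$. The limits $a\to\pm\infty$ give $c_0=0$ and $c_1=-c_2$, and strict monotonicity gives $c_1=0$. So there are $a_1,a_2,a_3\in[-1,1]$ for which the vectors $(1,\Lambda(a_j+\theta),\Lambda(a_j))$ are linearly independent at $\theta=\theta_0$. The matrix they form has a bounded inverse for $\theta$ near $\theta_0$.

We construct the rival's feedback forward in time. Both structures start from the uniform law on the $a_j$. At a given history, let $\pi$ and $\pi^*$ be the posteriors of $\alpha$ under the true and rival structures. Let $z\in\mathbb R^3$ solve

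$$\sum_jz_j=\frac12,\qquad\sum_jz_j\Lambda(a_j+\theta)=\frac12\sum_j\pi_j\Lambda(a_j+\theta_0),\qquad\sum_j(\pi_j^*-z_j)\Lambda(a_j)=\frac12\sum_j\pi_j\Lambda(a_j).$$

In the rival structure, set $\mathrm P(X_t=1\mid\text{history},\alpha=a_j)=z_j/\pi_j^*$. Provided these are probabilities, the three equations say that $(X_t,Y_t)$ has the same law given the history under both structures.

Let $\Delta=|\theta-\theta_0|$. The vector $\pi/2$ solves the system up to an error $C(|\pi^*-\pi|+\Delta)$, so

$$|z-\pi/2|\le C(|\pi^*-\pi|+\Delta).$$

Bayes' rule has the same denominator in both structures, and that denominator is bounded away from zero. The next posteriors therefore differ by at most $C(|\pi^*-\pi|+\Delta)$. By induction, $|\pi^*-\pi|+|z-\pi/2|\le C_1^t\Delta$ in period $t$.

All outcome probabilities are bounded below, so $\pi_j\ge c_1^t$ for some $c_1>0$. If $\Delta\le e^{-CT}$ with $C$ large, then $z_j/\pi_j^*\in[1/4,3/4]$ at every step up to $T$. The construction is thus valid, and it generates $P$. ∎

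### Proof of Lemma 4.1

The real index $Z'\beta$ ranges over a compact interval. The function $\Lambda$ extends holomorphically to a neighborhood of that interval, so Assumption 3.1 holds with $B_{it}\le C(1+|Y_{it}|)$.

The gradient $Z\{\Lambda(Z'\beta_i)-Y\}$ has conditional mean zero. The Hessian $\Lambda'(Z'\beta)ZZ'$ lies between $cZZ'$ and $CZZ'$ throughout $\mathcal B$. Taylor's theorem gives Assumption 3.2. The remaining claims follow from this comparison and from $a'Q_{it}a=\min_v(a,v)'H_{it}(a,v)$. ∎

## C Supplementary Lemmas

**Lemma C.1 (The Norm).** *Let $f$ be a polynomial, and let $g,h$ be power series with $\|g\|,|h|_r<\infty$.*

*(a) $\langle u_jg,f\rangle=r^2\langle g,D_jf\rangle$, and $r^2\sum_j\|D_jf\|^2=\|f^\circ\|^2$.*

*(b) $\|hg\|\le|h|_r\|g\|$.*

*(c) For $u\in\mathbb C^k$ with $|u|\le r/2$, we have $|g(u)|\le2\|g\|$ and $|(g-\Pi_qg)(u)|\le2^{-q}\|g\|$.*

**Lemma C.2 (Contraction).** *Under the assumptions of Theorem 3.1, there are constants $r\le1/4$, $\delta_0=r^2$ and $\eta_0\le1$ such that the following holds. If $|u_i|\le\delta_0$, $|\theta-\theta_0|\le\delta_0$ and $\eta\le\eta_0$, then for $t>L$,*

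$$\|M_t^\circ\|_4\le C\eta^{-1}e^{-\eta\lambda(t-T+L)_+/2},\qquad\|I_t\|_4\le C.$$

**Lemma C.3 (Jacobian).** *In the setting of Lemma C.2, take $\theta=\theta_0$ and $\psi=a'\nabla_\theta\ell$ with $|a|=1$. Define the row vectors*

$$\Gamma_t=\Gamma_t(\theta_0),\qquad G_t=\eta\,\partial_uM_t(u_i),\qquad h_t=a'H_t^{\theta\alpha}-\Gamma_tH_t^{\alpha\alpha}.$$

*(a) For $t\in\mathcal T$, we have $\|G_t\|_4\le C$, $\|G_t-G_{t-1}\|_4\le C\eta$, $\|G_{t-1}-\Gamma_t\|_4\le C|u_i|$, and*

$$\|\mathbb E_{t-1}(G_t-G_{t-1})-\eta h_t\|_4\le C\eta2^{-q}.$$

*(b) $\bar{\mathbb E}\partial_\theta\Psi(\theta_0)=\sum_{t\in\mathcal T}\bar{\mathbb E}(a'H_t^{\theta\theta}-\Gamma_tH_t^{\alpha\theta})+O(\eta^{-1}+\varepsilon)$.*

*(c) $\bar{\mathbb E}\partial_\theta\Psi(\theta_0)a\ge\sum_{t\in\mathcal T}\bar{\mathbb E}a'Q_ta-C\{(\eta+|u_i|)T+\eta^{-1}+\varepsilon\}$.*

**Lemma C.4 (Pilot).** *Let Assumptions 3.1, 3.2 and 3.3(a) hold, and put*

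$$S_i=\sup_{\beta\in\mathcal B}\Big|L^{-1}\sum_{t\le L}\{\ell_{it}(\beta)-\mathbb E_{t-1}\ell_{it}(\beta)\}\Big|.$$

*(a) For each $x>0$, $\mathrm P(S_i>x)\le C_xe^{-c_xL}$. Also $\max_i\mathbb ES_i\to0$ as $L\to\infty$.*

*(b) Let $\tilde\theta\in\Theta$, and let $\tilde\alpha_i$ minimize $\sum_{t\le L}\ell_{it}(\tilde\theta,\cdot)$ over a subset of $\mathcal A$ that contains $\alpha_i$. Then $|u_i|^2\le C(S_i+|\tilde\theta-\theta_0|)$.*

*(c) Under Assumption 3.3(b) and Condition 3.1, the pilot of Definition 2.1 satisfies $|\tilde\theta-\theta_0|+n^{-1}\sum_i|u_i|=o_P(1)$ and $\mathrm P(\max_i|u_i|\le\delta_0)\to1$.*

## D Proofs for Section C

**Proof of Lemma C.1.** Monomials are orthogonal, and $D_ju^\nu=(\nu_j/|\nu|)u^{\nu-e_j}$. For $f=u^\nu$ and $g=u^{\nu-e_j}$, both sides of the first identity in (a) equal $r^{2|\nu|}\nu!/|\nu|!$. For all other pairs of monomials both sides vanish. Taking $g=D_jf$ and summing over $j$ gives the second identity.

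Multiplication by the coordinate $u_j$ multiplies the squared norm of $u^\nu$ by $r^2(\nu_j+1)/(|\nu|+1)\le r^2$. This gives (b).

By Cauchy–Schwarz and the multinomial theorem, the homogeneous part of $g$ of degree $m$ is at most $\|g\|(|u|/r)^m$ in modulus. Summing over $m\ge0$, or over $m>q$, gives (c). ∎

**Proof of Lemma C.2.** Regard $s_t$ and $\psi_t$, evaluated at $(\theta,\tilde\alpha_i+u)$, as power series in $u$.

*Step 1: Expansion of the score.* For small $r$, the polydisc of radius $2r$ corresponds to points within $\rho/4$ of $\beta_i$. Cauchy's estimates show that $|h|_r$ is at most $2^k$ times the supremum of $|h|$ on this polydisc. Hence

$$|\psi_t|_r+\sum_j|s_{tj}|_r\le\bar B_t,\qquad\mathbb E_{t-1}\bar B_t^4\le C,$$

for a suitable envelope $\bar B_t$.

The function $\beta\mapsto\mathbb E_{t-1}s_t(\beta)$ is holomorphic and bounded near $\beta_i$. It vanishes at $\beta_i$, where its $\alpha$-derivative is $H_t^{\alpha\alpha}$. Since $\delta_0=r^2$, Taylor's theorem on the polydisc gives

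$$\mathbb E_{t-1}s_t(u)=H_t^{\alpha\alpha}u+\varrho_t(u),\qquad\sum_j|\varrho_{tj}|_r\le Cr^2,$$

with $C$ free of $r$.

*Step 2: Drift.* Put $f=M_{t-1}^\circ$ and $F=\sum_js_{tj}D_jf$. By Lemma C.1(a,b), $\|F\|\le\bar B_t\|f\|/r$, and

$$\operatorname{Re}\langle\mathbb E_{t-1}F,f\rangle=r^2\sum_{j,l}(H_t^{\alpha\alpha})_{jl}\langle D_jf,D_lf\rangle+\operatorname{Re}\sum_j\langle\varrho_{tj}D_jf,f\rangle\ge(\lambda-Cr)\|f\|^2.$$

The inequality uses $H_t^{\alpha\alpha}\succeq\lambda I$ and the positive semidefiniteness of the Gram matrix of the $D_jf$. Fix $r$ so that $Cr\le\lambda/4$.

*Step 3: Contraction.* Square the identity $\|f-\eta F\|^2=\|f\|^2-2\eta\operatorname{Re}\langle F,f\rangle+\eta^2\|F\|^2$ and take expectations. For small $\eta_0$,

$$\mathbb E_{t-1}\|f-\eta F\|^4\le(1-3\eta\lambda+C\eta^2)\|f\|^4\le(1-\eta\lambda/2)^4\|f\|^4.$$

Since $D_jM_{t-1}=D_jf$, the polynomial $M_t^\circ$ is an orthogonal projection of $f-\eta F+1\{t\in\mathcal T\}\psi_t$. Minkowski's inequality gives

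$$\|M_t^\circ\|_4\le(1-\eta\lambda/2)\|M_{t-1}^\circ\|_4+C\,1\{t\in\mathcal T\}.$$

Iterating from $M_L=0$ proves the first bound. The second follows from $\|I_t\|\le\bar B_t(1+\eta\|f\|/r)$. ∎

**Proof of Lemma C.3.**

(a) By Lemma C.1(c) and Cauchy's estimates, the first two derivatives of a series $g$ are bounded by $C\|g^\circ\|$ on $|u|\le r/4$. Those of $g-\Pi_qg$ are bounded there by $C2^{-q}\|g\|$. The first three claims follow from Lemma C.2, because

$$G_t-G_{t-1}=\eta\,\partial_u(\Pi_qI_t)(u_i),\qquad\Gamma_t=\eta\int_0^1\partial_uM_{t-1}(\tau u_i)\,d\tau.$$

For the fourth claim, the product rule gives

$$\partial_uI_t(u_i)=a'\nabla^2_{\theta\alpha}\ell_t(\beta_i)-\Gamma_t\nabla^2_{\alpha\alpha}\ell_t(\beta_i)-\eta\sum_js_{tj}(\beta_i)\,\partial_uD_jM_{t-1}(u_i).$$

By (2.2), the conditional mean of this expression is $h_t$. Truncation changes it by at most $C2^{-q}\|I_t\|$.

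(b) Differentiate (3.1) at $\theta_0$ and use (B.1). The terms containing $\partial_\theta\Gamma_t$ have mean zero by (2.2). The periods $t>T-L$ contribute at most $C\sum_{t>T-L}\|\Gamma_t\|_4\le C/\eta$, by Lemma C.2.

(c) With $v_t=(a,-\Gamma_t')$,

$$(a'H_t^{\theta\theta}-\Gamma_tH_t^{\alpha\theta})a=v_t'H_tv_t+h_t\Gamma_t'\ge a'Q_ta+h_t\Gamma_t'.$$

By (a),

$$\bar{\mathbb E}|G_t|^2-\bar{\mathbb E}|G_{t-1}|^2\le2\eta\,\bar{\mathbb E}h_t\Gamma_t'+C\eta(\eta+|u_i|+2^{-q}).$$

Since $G_L=0$, the left side sums over $\mathcal T$ to $\bar{\mathbb E}|G_{T-L}|^2\ge0$. Hence

$$\sum_{t\in\mathcal T}\bar{\mathbb E}h_t\Gamma_t'\ge-CT(\eta+|u_i|+2^{-q}).$$

Combining this with (b) proves the claim. ∎

**Proof of Lemma C.4.**

(a) On $\mathcal B$, the function $\ell_{it}$ is $CB_{it}$-Lipschitz and $\mathbb E_{t-1}\ell_{it}$ is $C$-Lipschitz. Markov's inequality gives $\mathrm P(\sum_{t\le L}B_{it}>2bL)\le2^Le^{-2L}$. Off that event, the supremum $S_i$ is within $x/2$ of the maximum over a finite net that depends only on $x$. At each point of the net, Bernstein's inequality for conditionally sub-exponential martingale differences bounds the probability of exceeding $x/2$ by $2e^{-c_xL}$. This proves the tail bound. The claim about the mean follows because $\mathbb ES_i^2\le C$.

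(b) Let $\mathcal L_i=L^{-1}\sum_{t\le L}\mathbb E_{t-1}\ell_{it}$. Optimality gives $\mathcal L_i(\tilde\theta,\tilde\alpha_i)\le\mathcal L_i(\tilde\theta,\alpha_i)+2S_i$. The Lipschitz property and Assumptions 3.2 and 3.3(a) then give

$$\lambda^2|u_i|^2\le\mathcal L_i(\theta_0,\tilde\alpha_i)-\mathcal L_i(\beta_i)\le2S_i+C|\tilde\theta-\theta_0|.$$

(c) Joint optimality and Assumption 3.2 give

$$\lambda(\tilde\theta-\theta_0)'\Big(\frac1{nL}\sum_i\sum_{t\le L}Q_{it}\Big)(\tilde\theta-\theta_0)\le\frac2n\sum_iS_i=o_P(1).$$

The matrix in parentheses is an average of $n$ independent bounded matrices, and its mean is at least $\lambda I$. So $\tilde\theta\to_P\theta_0$. The other claims follow from (a), (b) and a union bound at a small fixed $x$, since $ne^{-c_xL}\to0$ when $C_0$ is large. ∎
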